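# Simulated Annealing for Logconcave Functions: An $n^{5/2}$ Lower Bound for Every Cooling Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every large $n$, we construct a logconcave function $f$ in $\mathbb{R}^n$ whose powers all have covariance proportional to the identity, and on which simulated annealing is slow under every schedule. Starting from an exact sample of $f$, annealing by hit-and-run with uniform directions needs $\Omega(n^{5/2}\ln(1/\varepsilon)/\ln^6 n)$ steps to come within a factor $1-\varepsilon$ of the maximum. This holds even if each temperature is chosen with full knowledge of $f$ and of the current point. The bound extends to every search along standard Gaussian directions whose steps obey a simple monotonicity condition, including the Metropolis walk, exact line search and two-point gradient methods. When rounding is provided at no cost, the usual schedule matches the bound up to logarithmic factors.

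## 1 Introduction

Simulated annealing maximizes a logconcave function $f$ by running a random walk for the density proportional to $f^a$ while the inverse temperature $a$ increases. Lovász and Vempala [15], extending the work of Kalai and Vempala [8] on linear objectives, obtained an $O^*(n^{4.5})$ algorithm in this way. (The $O^*$ notation hides logarithmic factors and error parameters.) Their bound is a product of three terms: $O^*(\sqrt n)$ temperatures, $O^*(n^3)$ hit-and-run steps at each temperature, and $O^*(n)$ walks whose covariance is used for rounding.

The second term is now well understood for convex bodies. Chen and Eldan [5], Zhang [25] and Kook and Vempala [11] showed that $O^*(n^2)$ steps suffice in isotropic position from a warm start. The third term is the price of rounding, for which Liu, Peng, Stepin and Tang [14] recently proved a nearly cubic lower bound. If rounding were free, we would be left with a single walk of about $\sqrt n\cdot n^2$ steps. Could a better schedule shorten this walk?

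The known lower bounds do not decide the question. Kalai and Vempala [8] show that roughly $\sqrt n$ phases are needed if the successive densities are logconcave and overlap. (See [1, 2] for instance-dependent schedules.) Lower bounds on mixing, such as the one in [16], concern a fixed distribution. The two kinds of bounds cannot be multiplied, since an optimization algorithm has no obligation to wait for equilibrium. It may cool abruptly, reheat, or react to the position of the walk.

For arbitrary line searches along uniformly random directions, Jägersküpper [7] proved a lower bound linear in $n$. For arbitrary membership-oracle algorithms, Vempala [24] proved a nearly quadratic bound, which matches the algorithm of Lee, Sidford and Vempala [13] up to logarithms. A bound of order $n^{5/2}$ must therefore use some property of annealing. Lower bounds valid for all schedules are known in other settings, such as independent sets [6] and tempered Langevin dynamics [4], but they do not address this question.

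We show that the exponent $5/2$ is correct. The only property of annealing we use is that tilting the objective upward along a line never moves the next point forward on that line.

### 1.1 Computational model

We write $f=e^{-V}$, and denote by $\pi_a$ the distribution with density proportional to $f^a$. The *condition number* of a distribution is the ratio of the largest and smallest eigenvalues of its covariance matrix. Condition number 1 means isotropic up to translation and scaling.

A convex function is *coercive* if it tends to infinity at infinity. A *line rule* is a measurable map $R$ that assigns a real number to each coercive convex function $v:\mathbb{R}\to\mathbb{R}$. The rule is *monotone* if
$$R(v_1)\le R(v_2)\quad\text{whenever } v_1-v_2 \text{ is nondecreasing.}$$
For a finite, coercive, convex $V$, a *monotone line search* moves from its current point $X_j$ as follows.

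(M1) A controller chooses a monotone rule $R$. It may use complete knowledge of $f$, the entire past, and private randomness.

(M2) A fresh standard Gaussian vector $\theta\in\mathbb{R}^n$ is drawn.

(M3) With $v(t)=V(X_j+t\theta)$, the next point is $X_{j+1}=X_j+R(v)\theta$.

We count steps, so reading the whole line costs one unit.

To see what the model includes, put $\bar v=v-v(0)$ and suppose that $v_1-v_2$ is nondecreasing. Then $\bar v_1\ge\bar v_2$ to the right of $0$, and $\bar v_1\le\bar v_2$ to the left. For $0\le h\le\infty$ and $b\in\mathbb{R}$, consider the interval
$$I(v)=\{t:\ \bar v(t)\le h+bt\}.\tag{1}$$
Each of its endpoints is no larger for $v_1$ than for $v_2$. A quantile of a density restricted to an interval cannot increase if the endpoints move left, or if the density is multiplied by a nonincreasing function. Hence the following are monotone line searches.

- *Hit-and-run at any temperatures.* The controller chooses $a>0$ and a uniform $U\in(0,1)$, and $R(v)$ is the $U$-quantile of the density proportional to $e^{-av}$. By (1), the walk may also be restricted to any level set containing the current point.
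- *Exact line search along random directions* [23]. Here $R(v)$ is the smallest minimizer of $v$.
- *The Metropolis walk with Gaussian proposals*, with any step sizes and temperatures. Here $R(v)=\sigma>0$ if $\bar v(\sigma)\le h$, and $R(v)=0$ otherwise. The threshold $h$ is drawn in advance. The case $h=0$ is the $(1+1)$ evolution strategy.
- *Two-point gradient steps* [19], where $R(v)=-\sigma\bar v(\mu)/\mu$ with $\sigma,\mu>0$.

### 1.2 Results

Throughout, $n$ exceeds an absolute constant. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Theorem 1.1** *For every $1\le\kappa\le n^5$ there is a logconcave function $f$ in $\mathbb{R}^n$ with the following properties. For all $a>0$, the distribution $\pi_a$ has condition number $\kappa$. For every monotone line search started from $\pi_1$, every $0<\varepsilon\le1/2$ and every*
$$T\le c\,\frac{\kappa\, n^{5/2}}{\ln^6 n}\,\ln\frac1\varepsilon,$$
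*the probability that $f(X_j)\ge(1-\varepsilon)\max f$ for some $j\le T$ is at most $\varepsilon$.*

**Remarks:** 1. The main case is $\kappa=1$. Standard Gaussian directions are then exactly what perfect rounding prescribes at every temperature.

2. The same bound holds if the walk starts from $\pi_a$ with $a\le1$, or uniformly in a level set $\{f\ge e^{-h}\max f\}$ with $h\ge n$.

3. The theorem applies to each of several walks that influence one another's temperatures, as in parallel tempering.

4. This is a lower bound for a class of algorithms, and it does not hold for all oracle algorithms [13]. It does not cover other direction distributions. In particular, it treats the rounding step of [15] as exact, and says nothing about empirical covariance matrices. Nor does it cover cloning of walks, jumps back to earlier points, or Gaussian cooling [12].

The schedule of [15] attains the bound up to logarithmic factors. This follows from the spectral gap of Kook and Vempala [11] by a standard type of lifting argument. We include the proof only to establish tightness.

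**Theorem 1.2** *Let $f$ be a logconcave function in $\mathbb{R}^n$ that has finite positive integral and attains its maximum. Let $a_i=(1+1/\sqrt n)^i$, and suppose that for each $i$ we are given, in advance, coordinates in which $\pi_{a_i}$ has condition number at most $\kappa$. For $0<\varepsilon\le1/2$, annealing from $\pi_1$ by hit-and-run in these coordinates finds a point with $f(x)\ge(1-\varepsilon)\max f$, with probability at least $3/4$, in*
$$O\Big(\kappa\, n^{5/2}\,\ln\frac n\varepsilon\ \ln^6\big(n\ln\tfrac1\varepsilon\big)\Big)$$
*steps.*

The integration algorithm of [15] uses annealing to carry samples from one temperature to another. In our example, even halving the temperature is slow.

**Corollary 1.3** *For the function of Theorem 1.1, every monotone line search started from $\pi_1$, and $T\le c\kappa n^{5/2}/\ln^6n$, the distribution of $X_T$ is at total variation distance at least $1/2$ from $\pi_2$.*

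Finally, the bound holds for linear objectives if we ask only for asymptotically perfect rounding.

**Corollary 1.4** *There are a convex cone in $\mathbb{R}^{n+1}$ and a linear function $\ell$, with minimum $0$ on the cone, such that the densities $\nu_a\propto e^{-a\ell}$ on the cone, $a>0$, all have condition number $1+O(1/\sqrt{\ln n})$ and the following holds. Start from $\nu_1$ and run hit-and-run with uniform directions, choosing $a>0$ adaptively before each step. For $0<\varepsilon\le1/2$, the probability of reaching $\ell\le\varepsilon$ within $cn^{5/2}\ln(1/\varepsilon)/\ln^6n$ steps is at most $\varepsilon$.*

## 2 Preliminaries

We write $L=\ln n$, $|\cdot|$ for the Euclidean norm, and $z^+=\max\{z,0\}$. Let $\gamma$ be the standard Gaussian measure on $\mathbb{R}$ and $\varphi$ its density. We use the standard estimate
$$\varphi(x)\le C(1+|x|)\,\gamma([x,\infty))\qquad(x\in\mathbb{R}).\tag{2}$$
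Marginals of logconcave functions are logconcave [20]. We also need the following one-dimensional fact.

**Lemma 2.1** ([17, Section 5]) *A logconcave density on $\mathbb{R}$ with variance $\sigma^2$ is at most $1/\sigma$ everywhere, and at least $c/\sigma$ within distance $c\sigma$ of its mean.*

The remaining results are used only for Theorem 1.2. The first is Theorem 1.1 of [11], which uses Klartag's bound [10]. We have combined it with the fact that a convex body with covariance at least $I$ contains a unit ball [9].

**Theorem 2.2** ([11]) *If the uniform distribution on a convex body in $\mathbb{R}^d$, $d\ge2$, has condition number at most $\kappa$, then hit-and-run on the body has spectral gap at least $c/(\kappa d^2\ln d)$.*

**Lemma 2.3** ([3]) *If $X$ has logconcave density $e^{-V}$ in $\mathbb{R}^n$, then $\mathsf P(|V(X)-\mathsf EV(X)|\ge t\sqrt n)\le2e^{-ct}$ for all $t>0$.*

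**Lemma 2.4** ([15, Lemma 4.3]) *For logconcave $f$ and $a'=(1+1/\sqrt n)a$, we have $\int(d\pi_a/d\pi_{a'})^2\,d\pi_{a'}\le4$.*

## 3 The construction

Let $m=\lceil10^5L\rceil$, $k=\lfloor(n-m)/2\rfloor$ and $l=n-m-k$. Let $Y=\{y\in\mathbb{R}^k:\sum_iy_i=0\}$. We identify $\mathbb{R}^n$ with $Y\times\mathbb{R}^l\times\mathbb{R}^m\times\mathbb{R}$ and write $x=(y,u,w,z)$. Set
$$A=k\sqrt\kappa,\qquad\beta=\sqrt{m+1},\qquad\alpha=\sqrt{m+2+\tfrac l{l+1}}.$$
Our function is $f=e^{-V}$, where
$$V(x)=A\max_iy_i+\sqrt{l+1}\,|u|+\beta|w|+\Big|\,\alpha z+\beta|w|-|u|\,\Big|.\tag{3}$$
The function $V$ is convex, since it can also be written as
$$V(x)=A\max_iy_i+(\sqrt{l+1}-1)|u|+2\max\{|u|,\ \alpha z+\beta|w|\}-\alpha z.\tag{4}$$
It is positively homogeneous, and positive except at the origin. Thus $\max f=1$, and $\pi_a$ is the image of $\pi_1$ under $x\mapsto x/a$.

**Lemma 3.1** *The covariance of $\pi_1$ is $I/\kappa$ on $Y$ and $I$ on the orthogonal complement of $Y$, with no cross terms.*

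**Proof.** Under $\pi_1$, the variables $y$, $u$, $w$ and $\alpha z+\beta|w|-|u|$ are independent. The last has the Laplace distribution, with variance 2.

Let $E_1,\dots,E_k$ be independent standard exponentials with average $\bar E$. The vector $(\bar E-E_i)_i$ has identity covariance on $Y$. Integrating out $\bar E$ shows that its density is proportional to $e^{-k\max_i y_i}$. So $y$ has covariance $I/\kappa$.

The variables $\sqrt{l+1}\,|u|$ and $\beta|w|$ have Gamma distributions with parameters $l$ and $m$. Hence $\mathsf E|u|^2=l$ and $\mathsf E|w|^2=m$, and both vectors have identity covariance by rotational symmetry. Also
$$\mathsf{Var}(\alpha z)=2+m+\frac l{l+1}=\alpha^2.$$
The cross terms vanish by the independence of $y$ and the symmetries $u\mapsto-u$ and $w\mapsto-w$. □

We measure progress with
$$\rho(x)=\sqrt{(z^+)^2+|w|^2},\qquad\Phi(x)=\rho(x)^{-2(1-\lambda)}\,|u|^{-2\lambda},\qquad\lambda=\frac m{\sqrt n}.$$
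By (3), each of $|u|$, $\beta|w|$ and $\alpha|z|$ is at most $V(x)$. Therefore $\rho(x)\le V(x)$, and
$$\Phi(x)\ge V(x)^{-2}.\tag{5}$$

Informally, and ignoring logarithms, the example works as follows for $\kappa=1$. The coordinate $z$ starts at about $|u|$ and must travel to $0$. On a random line, the first term of (3) has a random slope of order $n$, which masks the other terms. As a result, only a $1/n$ fraction of the motion of $z$ can be turned into downward drift. Steps whose multiplier $R(v)$ is much larger than $|u|/n^{3/2}$ make $|u|$ grow. So, unless $|u|$ grows, $z$ drifts by about $|u|/n^{5/2}$ per step at best. Letting $|u|$ grow does not help, because $V$ is decreasing in $z$ when $|u|$ is large. The block $w$ prevents the walk from reaching the origin by diffusion alone.

Hiding information behind a maximum of coordinates is a classical device [18], and noise is known to slow down derivative-free methods [22]. Here the oracle is exact and the controller knows $f$. The maximum turns the randomness of the direction itself into noise.

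## 4 Analysis of a single step

We show that no monotone rule can increase $\Phi$ by much in expectation, at any point. The argument has three parts: (i) a small tilt of the masking term is almost undetectable, (ii) a monotone rule is therefore only weakly correlated with the useful coordinates of the direction, and (iii) the resulting gain is offset by the growth of $|u|$.

### 4.1 Tilting the mask

Fix any $y\in Y$, and let $\eta$ be a standard Gaussian vector in $Y$. Define
$$H(t)=\max_i(y_i+t\eta_i),\qquad H_\delta(t)=H(t)+\delta t.$$

**Lemma 4.1** *Let $|\delta|\le L^{-3/2}$. For every measurable functional $F$ with values in $[-1,1]$,*
$$|\mathsf EF(H_\delta)-\mathsf EF(H)|\le CL^{3/2}|\delta|\ \mathsf E|F(H)|+2n^{-20}.$$
*Moreover, $H_\delta$ is coercive with probability at least $1-n^{-20}$.*

**Proof.** We may assume that $y_1\ge\dots\ge y_k$. Call $i$ a *record* if $\eta_i$ is the largest or the smallest of $\eta_1,\dots,\eta_i$. Let $S$ be the set of records. If $j\notin S$, then for each $t$ some earlier record $i$ satisfies $y_i+t\eta_i\ge y_j+t\eta_j$. So $H$ is a function of the *record data* $\mathbf r=(S,(r_i)_{i\in S})$, where $r_i=\eta_i$. The function $H_\delta$ is obtained in the same way from $\mathbf r+\delta=(S,(r_i+\delta)_{i\in S})$.

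For $j\notin S$, let $I_j$ be the smallest interval containing the record values with index less than $j$. For a large constant $C_1$, call $\mathbf r$ *good* if

(G1) $|S|\le C_1L$, and $|r_i|\le C_1\sqrt L$ for all $i\in S$;

(G2) $I_j\supseteq[-1,1]$ for all $j\notin S$ with $j>C_1L$;

(G3) $\sum_{j\notin S}(1-\gamma(I_j))\le C_1L$.

Put $\delta_0=L^{-1/2}$.

*Step 1: with probability at least $1-n^{-20}$, the data $\mathbf r+\delta$ are good for all $|\delta|\le2\delta_0$.*

Write $\eta_i=G_i-\bar G$, where the $G_i$ are independent standard Gaussians with average $\bar G$. For $j\ge3$, let $B_j$ be the indicator that $j$ is a record, and let $p_j=\mathsf P(B_j=1\mid G_1,\dots,G_{j-1})$. The $B_j$ are independent with means $2/j$, since the successive relative ranks are independent and uniform [21]. Thus
$$\mathsf E\,2^{\sum B_j}=\prod_{j=3}^k\Big(1+\frac2j\Big)\le k^2.$$
The conditional expectation of $2^{-B_j}$ is $1-p_j/2\le e^{-p_j/2}$, so $\mathsf E\big(2^{-\sum B_j}e^{\sum p_j/2}\big)\le1$. By Cauchy–Schwarz, $\mathsf Ee^{\sum p_j/4}\le k$.

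Markov's inequality and Gaussian tail bounds now give a constant $C_2$ such that all of the following hold with probability at least $1-n^{-20}$:

- $|S|\le C_2L$ and $\sum p_j\le C_2L$;
- $\max_i|G_i|\le C_2\sqrt L$ and $|\bar G|\le\delta_0$;
- among the first $C_2L$ values $G_i$, one is above $2$ and one is below $-2$.

For a non-record $j$, the number $p_j$ is the Gaussian measure outside the interval spanned by $G_1,\dots,G_{j-1}$. The data $\mathbf r+\delta$ are the record data of $G$ shifted by at most $3\delta_0$. By (2), this shift changes each of the relevant tail probabilities by at most a constant factor. This proves Step 1 for suitable $C_1$.

If $\mathbf r+\delta$ is good, then $H_\delta$ is a maximum of linear functions that include slopes of both signs. This proves the last assertion of the lemma.

*Step 2: the density of the record data.*

The vector $\eta$ is distributed as $G$ conditioned on $\sum G_i=0$. Prescribing $\mathbf r$ amounts to prescribing $\eta_i=r_i$ for $i\in S$ and $\eta_j\in I_j$ for $j\notin S$. So, for $|S|<k$, the density of $\mathbf r$ with respect to counting measure times Lebesgue measure is
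$$p(\mathbf r)=\sqrt{2\pi k}\ \prod_{i\in S}\varphi(r_i)\cdot\Big(\mathop{\ast}_{j\notin S}\varphi\mathbf 1_{I_j}\Big)\Big(-\sum_{i\in S}r_i\Big),$$
where $\ast$ denotes convolution.

The function $\delta\mapsto p(\mathbf r+\delta)$ is logconcave. Indeed, write the convolution as an integral, using the condition on the sum to eliminate one variable. Each factor of the integrand is then a Gaussian density or the indicator of an interval, evaluated at an affine function of $\delta$ and the integration variables. We are therefore taking a marginal of a logconcave function.

*Step 3: comparison of densities.*

Let $\Omega$ be the set of $\mathbf r$ for which $\mathbf r+\delta$ is good whenever $|\delta|\le\delta_0$. Fix $\mathbf r\in\Omega$ and $|\delta|\le\delta_0$. Let $Z_j$, $j\notin S$, be independent standard Gaussians conditioned to lie in $I_j+\delta$. Let $\psi_\delta$ be the density, and $\mu(\delta)$ the mean, of
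$$\sum_{i\in S}(r_i+\delta)+\sum_{j\notin S}Z_j.$$
Then
$$p(\mathbf r+\delta)=\sqrt{2\pi k}\ \psi_\delta(0)\,\Pi(\delta),\qquad\text{where}\quad\Pi(\delta)=\prod_{i\in S}\varphi(r_i+\delta)\prod_{j\notin S}\gamma(I_j+\delta).$$
Differentiation gives $(\ln\Pi)'(\delta)=-\mu(\delta)$.

By (G1), the records and the indices $j\le C_1L$ contribute $O(L^{3/2})$ to $\mu(\delta)$. For the other indices, (G1), (G2) and (2) give
$$|\mathsf EZ_j|\le C\sqrt L\,\big(1-\gamma(I_j+\delta)\big).$$
So (G3) yields $|\mu(\delta)|\le CL^{3/2}$.

The density $\psi_\delta$ is logconcave. Its variance is $\Theta(k)$, since each $Z_j$ with $j>C_1L$ has variance $\Theta(1)$ and the others contribute $O(L^2)$. As $\mu(\delta)=o(\sqrt k)$, Lemma 2.1 gives $\psi_\delta(0)=\Theta(1/\sqrt k)$. It follows that
$$p(\mathbf r\pm\delta_0)\ge c\,e^{-CL^{3/2}\delta_0}\,p(\mathbf r)\ge e^{-CL}p(\mathbf r).$$
By logconcavity in $\delta$,
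$$\ln p(\mathbf r+\delta)-\ln p(\mathbf r)\ge-CL\,\frac{|\delta|}{\delta_0}=-CL^{3/2}|\delta|.$$
Logconcavity also gives $p(\mathbf r+\delta)p(\mathbf r-\delta)\le p(\mathbf r)^2$, which supplies the corresponding upper bound. Hence
$$|p(\mathbf r-\delta)-p(\mathbf r)|\le CL^{3/2}|\delta|\,p(\mathbf r)\qquad(\mathbf r\in\Omega,\ |\delta|\le L^{-3/2}).$$

On $\Omega$, the shifted data $\mathbf r+\delta$ have density $p(\cdot-\delta)$. Multiplying the last inequality by $|F|$ and integrating over $\Omega$ gives the first term in the lemma. By Step 1, each of $\mathbf r$ and $\mathbf r+\delta$ falls outside $\Omega$ with probability at most $n^{-20}$, which gives the second. □

### 4.2 Correlation with the direction

Fix a monotone rule $R$ and a point $x=(y,u,w,z)$ with $u\ne0$ and $w\ne0$. Write the Gaussian direction as $\theta=(\eta,\omega,\xi,\zeta)$, and the next point as $x'=x+\tau\theta$. Let $\omega_1=\omega\cdot u/|u|$, and let $\omega_\perp$ be the component of $\omega$ orthogonal to $u$. Define $\xi_1$ and $\xi_\perp$ in the same way with respect to $w$.

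Let $\mathcal G$ be the event that
$$|\omega_1|,\,|\xi_1|,\,|\zeta|\le\frac{\sqrt m}{32},\qquad\frac{\sqrt n}2\le|\omega_\perp|\le\sqrt n,\qquad\frac{\sqrt m}2\le|\xi_\perp|\le2\sqrt m.$$
By Gaussian concentration and the choice of $m$, it fails with probability at most $n^{-20}$. Put
$$\Delta=\frac{L^{5/2}}A.$$

**Lemma 4.2** *Let $\chi:\mathbb{R}\to[-1,1]$ be nondecreasing. Then:*

(a) $\mathsf E(\chi(\tau)\omega_1)\ge-C\sqrt n\,\Delta\ \mathsf E|\chi(\tau)|-Cn^{-10}$.

(b) *For $Z\in\{\xi_1,\zeta\}$, we have* $\mathsf E(\chi(\tau)Z)\ge-C\sqrt m\,\Delta\ \mathsf E|\chi(\tau)|-Cn^{-10}$.

(c) *If $|u|\ge6\sqrt m\,\rho(x)$, then* $\mathsf E(\chi(\tau)Z)\ge-Cn^{-10}$ *for $Z\in\{\xi_1,\zeta\}$.*

**Proof.** By (4), $V(x+t\theta)=AH(t)+W(t)$, where
$$W(t)=(\sqrt{l+1}-1)\,g(t)+2\max\{g(t),q(t)\}-\alpha(z+t\zeta),$$
$$g(t)=|u+t\omega|,\qquad q(t)=\alpha(z+t\zeta)+\beta|w+t\xi|.$$
The function $W$ is convex and nonnegative, and does not depend on $\eta$.

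Let $Z$ be one of $\omega_1,\xi_1,\zeta$. Condition on all of $(\omega,\xi,\zeta)$ except the sign of $Z$. This determines whether $\mathcal G$ holds. We use subscripts $\pm$ for the two cases $Z=\pm|Z|$. Suppose that, on $\mathcal G$,
$$W_+'(t)-W_-'(t)\le d\quad\text{for almost all }t,\tag{6}$$
where $d$ is a constant with $0\le d\le AL^{-3/2}$.

With $\delta=d/A$, the difference $(AH_\delta+W_-)-(AH+W_+)$ is nondecreasing. By monotonicity, $\tau_+\ge R(AH_\delta+W_-)$ whenever $H_\delta$ is coercive. Apply Lemma 4.1 to $F(h)=\chi(R(Ah+W_-))$, taken to be $0$ if $Ah+W_-$ is not coercive. On $\mathcal G$ we obtain
$$\mathsf E_\eta\chi(\tau_+)-\mathsf E_\eta\chi(\tau_-)\ge-CL^{3/2}\frac dA\,\mathsf E_\eta|\chi(\tau_-)|-4n^{-20}.$$
Multiply by $|Z|/2$, which is at most $\sqrt m$, and integrate over $\mathcal G$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $n^{-10}$ in absolute value to $\mathsf E(\chi(\tau)Z)$. Thus
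$$\mathsf E(\chi(\tau)Z)\ge-C\sqrt m\,L^{3/2}\frac dA\,\mathsf E|\chi(\tau)|-Cn^{-10}.\tag{7}$$

Since $m=\Theta(L)$, it remains to verify (6) with $d=C\sqrt{nm}$, $d=Cm$ and $d=0$ in the three cases. On $\mathcal G$ we have $|g'|\le2\sqrt n$, $|q'|\le Cm$ and $\alpha|\zeta|\le Cm$.

(a) Direct calculation gives
$$g'(t)=|\omega|\,\frac s{\sqrt{1+s^2}},\qquad\text{where}\quad s=\frac{t|\omega|^2+|u|\,\omega_1}{|u|\,|\omega_\perp|}.$$
The map $s\mapsto s/\sqrt{1+s^2}$ is 1-Lipschitz, so
$$|g_+'-g_-'|\le\frac{2|\omega_1|\,|\omega|}{|\omega_\perp|}\le\sqrt m.$$
The first term of $W$ therefore contributes at most $\sqrt{nm}$ to (6). The other terms have derivatives $O(\sqrt n)$.

(b) Now $g$ is the same for both signs. Also $q_+\ge q_-$ for $t>0$, and $q_+\le q_-$ for $t<0$. For almost all $t$,
$$W_+'-W_-'\le2g'\cdot\big(\mathbf 1_{\{g>q_+\}}-\mathbf 1_{\{g>q_-\}}\big)+Cm.$$
For $t>0$ the bracket is $0$ or $-1$, and convexity gives $g'(t)\ge g'(0)=\omega_1$. For $t<0$ the bracket is $0$ or $1$, and $g'(t)\le\omega_1$. In both cases the right side is at most $2|\omega_1|+Cm=O(m)$.

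(c) Here $q(0)\le(\alpha+\beta)\rho(x)\le3\sqrt m\,\rho(x)\le|u|/2$. For all $t$,
$$g(t)\ge\frac12\Big(\big||u|+t\omega_1\big|+|t|\,|\omega_\perp|\Big)\ge\frac{|u|}2+\frac{\sqrt n}8|t|\ge q(t).$$
So $W(t)=(\sqrt{l+1}+1)g(t)-\alpha(z+t\zeta)$ for both signs. The difference $W_+'-W_-'$ equals $0$ if $Z=\xi_1$, and $-2\alpha|\zeta|$ if $Z=\zeta$. □

### 4.3 The potential

A rule may take arbitrarily long steps, so we need a substitute for Taylor expansion. For real $s$, let $\hat s$ be the point of $[-1,1]$ nearest to $s$.

**Lemma 4.3** *Let $s,b\in\mathbb{R}$, $h>0$ and $D(s)=((1+sb)^+)^2+s^2h^2$. Then $1/D(s)\le1+b^2/h^2$. If $|b|\le1/8$ and $h\ge1$, then*
$$\frac1{D(s)}\le1-2b\hat s-\frac{\hat s^2}4.$$

**Proof.** The first bound follows from
$$1\le(1+sb)^++|sb|\le\sqrt{D(s)}\,\sqrt{1+b^2/h^2}.$$
For the second, suppose first that $|s|\le1$. Put $p=2sb$, so that $|p|\le|s|/4$. Then $D(s)\ge1+p+s^2>0$, and
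$$(1+p+s^2)\Big(1-p-\frac{s^2}4\Big)=1+\frac34s^2-p^2-\frac54ps^2-\frac14s^4\ge1+\frac{s^2}8\ge1.$$
If $|s|>1$, then $D(s)\ge D(\hat s)$, because $D$ is convex and $D(\pm1)>1=D(0)$. □

**Theorem 4.4** *For every monotone rule and every $x$ with $u\ne0$ and $w\ne0$,*
$$\mathsf E\,\Phi(x')\le\Big(1+\frac{C\ln^6n}{\kappa\,n^{5/2}}\Big)\Phi(x).$$

**Proof.** We apply Lemma 4.3 twice with random $s,b,h$. Both times, $|b|\le1/8$ and $h\ge1$ on $\mathcal G$, and both $b$ and $b^2/h^2$ have bounded second moments. Using the first bound of the lemma and Cauchy–Schwarz outside $\mathcal G$, we get
$$\mathsf E\frac1{D(s)}\le1-2\mathsf E(b\hat s)-\frac14\mathsf E\hat s^2+Cn^{-10}.\tag{8}$$

First, $|u'|^2/|u|^2\ge D(s_1)$ with
$$s_1=\frac{\tau\sqrt n}{2|u|},\qquad b=\frac{2\omega_1}{\sqrt n},\qquad h=\frac{2|\omega_\perp|}{\sqrt n}.$$
Put $Q=\mathsf E\hat s_1^2$. Since $\hat s_1$ is a nondecreasing function of $\tau$, (8) and Lemma 4.2(a) give
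$$\mathsf E\frac{|u|^2}{|u'|^2}\le1+C\Delta\sqrt Q-\frac Q4+Cn^{-10}.\tag{9}$$

Next, write $\rho=\rho(x)$ and $\rho'=\rho(x')$. The vector $(p_0,p_1)=(z^+,|w|)/\rho$ is a nonnegative unit vector, and $p_0z+p_1|w|=\rho$. By Cauchy–Schwarz,
$$\begin{aligned}\rho'^2&=((z+\tau\zeta)^+)^2+(|w|+\tau\xi_1)^2+\tau^2|\xi_\perp|^2\\&\ge\big((\rho+\tau(p_0\zeta+p_1\xi_1))^+\big)^2+\tau^2|\xi_\perp|^2.\end{aligned}$$
So $\rho'^2/\rho^2\ge D(s_2)$ with
$$s_2=\frac{\tau\sqrt m}{2\rho},\qquad b=\frac{2(p_0\zeta+p_1\xi_1)}{\sqrt m},\qquad h=\frac{2|\xi_\perp|}{\sqrt m}.$$
We claim that
$$\mathsf E\frac{\rho^2}{\rho'^2}\le1+C\Delta\big(\lambda\sqrt Q+Q\big)+Cn^{-10}.\tag{10}$$
If $|u|\ge6\sqrt m\,\rho$, this follows from (8) and Lemma 4.2(c). Otherwise $|s_2|\le6\lambda|s_1|$. Considering $|s_1|\le1$ and $|s_1|>1$ separately, we see that $|\hat s_2|\le6\lambda|\hat s_1|+\hat s_1^2$. Hence $\mathsf E|\hat s_2|\le6\lambda\sqrt Q+Q$, and (10) follows from (8) and Lemma 4.2(b).

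By the weighted inequality of arithmetic and geometric means, together with (9) and (10),
$$\begin{aligned}\frac{\mathsf E\,\Phi(x')}{\Phi(x)}&\le(1-\lambda)\,\mathsf E\frac{\rho^2}{\rho'^2}+\lambda\,\mathsf E\frac{|u|^2}{|u'|^2}\\&\le1+C\lambda\Delta\sqrt Q-\Big(\frac\lambda4-C\Delta\Big)Q+Cn^{-10}.\end{aligned}$$
For large $n$ we have $C\Delta\le\lambda/8$. Maximizing over $Q$ then bounds the right side by $1+C\lambda\Delta^2+Cn^{-10}$. Finally, $\lambda\Delta^2=\Theta(L^6/(\kappa n^{5/2}))$, which dominates $n^{-10}$ because $\kappa\le n^5$. □

## 5 Optimization and sampling

Let $\vartheta=CL^6/(\kappa n^{5/2})$ be the rate in Theorem 4.4. If $u\ne0$ and $w\ne0$ initially, this remains true almost surely, since a random line in either block misses the origin. The rule is chosen before the direction, so Theorem 4.4 applies conditionally on the past. Thus $e^{-\vartheta j}\Phi(X_j)$ is a nonnegative supermartingale for every monotone line search.

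**Proof of Theorem 1.1.** The condition number is given by Lemma 3.1. If $f(X_j)\ge1-\varepsilon$, then $V(X_j)\le2\varepsilon$, and (5) gives $\Phi(X_j)\ge1/(4\varepsilon^2)$. By the maximal inequality for nonnegative supermartingales, this happens for some $j\le T$ with probability at most
$$4\varepsilon^2e^{\vartheta T}\,\mathsf E\,\Phi(X_0).$$
The Gamma distributions in Lemma 3.1 give
$$\mathsf E\,\Phi(X_0)\le\mathsf E|w|^{-2}+\mathsf E|u|^{-2}=\frac{m+1}{(m-1)(m-2)}+\frac{l+1}{(l-1)(l-2)}\le\frac14.$$
So the probability is at most $\varepsilon$ whenever $T\le\vartheta^{-1}\ln(1/\varepsilon)$. □

To justify Remark 2, note that $\Phi$ is homogeneous of degree $-2$. Starting from $\pi_a$ therefore multiplies $\mathsf E\,\Phi(X_0)$ by $a^2$. Also, $\pi_1$ is the distribution of $\Gamma U$, where $U$ is uniform in $\{V\le1\}$ and $\Gamma$ is an independent Gamma variable with parameter $n+1$. Starting uniformly in $\{V\le h\}$ thus multiplies $\mathsf E\,\Phi(X_0)$ by $n(n-1)/h^2$.

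**Proof of Corollary 1.3.** Under $\pi_1$, both $|u|/\sqrt l$ and $\alpha\rho/\sqrt l$ tend to $1$ in probability as $n\to\infty$, by the description in Lemma 3.1. So there is a number $\Phi_n$ such that $\Phi/\Phi_n$ tends to $1$ in probability under $\pi_1$. By homogeneity, it tends to $4$ under $\pi_2$.

Choose $c$ so that $e^{\vartheta T}\le1.1$. Given any start with $\Phi(X_0)\le1.1\,\Phi_n$, Markov's inequality shows that $\Phi(X_T)\ge3\Phi_n$ with probability at most $0.41$. The set $\{\Phi\ge3\Phi_n\}$ therefore has probability at most $0.41+o(1)$ for $X_T$, and probability $1-o(1)$ under $\pi_2$. □

**Proof of Corollary 1.4.** Take $\kappa=1$, the linear function $\ell(x,s)=\sqrt{n+1}\,s$, and the cone $\{(x,s):V(x)\le\ell(x,s)\}$. Under $\nu_1$, the point $x$ has distribution $\pi_1$, the value $\ell$ is Gamma with parameter $n+1$, and $x/s$ is independent of $s$. Hence $\mathsf{Var}(s)=1$ and
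$$|\mathsf{Cov}(x,s)|=\frac{|\mathsf Ex|}{\sqrt{n+1}}=\frac{|\mathsf Ez|}{\sqrt{n+1}}\le\frac1\alpha.$$
This gives the condition number of $\nu_1$. The other $\nu_a$ are scaled copies.

For a hit-and-run step in direction $(\theta,\theta_s)$, let the controller draw $\theta_s$ and the quantile $U$ in advance. The chord is the interval (1) with $h=\ell(x,s)-V(x)$ and $b=\sqrt{n+1}\,\theta_s$. The step is the $U$-quantile of the density proportional to $e^{-abt}$ on this interval. This density is integrable, since for coercive $v$ the interval can be unbounded only on the side where $bt>0$. The rule is monotone, so the $x$-component of the walk is a monotone line search. As $\ell\le\varepsilon$ implies $f(x)\ge1-\varepsilon$, Theorem 1.1 applies. □

## 6 The upper bound

Let $P$ be the hit-and-run operator of a logconcave distribution $\pi$. It is an average of orthogonal projections in $L_2(\pi)$, and its Dirichlet form is
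$$\mathcal E_\pi(g)=\langle g,(I-P)g\rangle_\pi=\mathsf E_\theta\min_h\int(g-h)^2\,d\pi.\tag{11}$$
Here $h$ ranges over the functions that are constant on lines parallel to $\theta$.

**Lemma 6.1** *Let $\pi$ be a logconcave distribution in $\mathbb{R}^n$ with condition number at most $\kappa$, and let $0<s\le1/2$. With $M=C\kappa n^2\ln^5(n/s)$, every measurable $g:\mathbb{R}^n\to[0,1]$ satisfies*
$$\mathsf{Var}_\pi(g)\le M\,\mathcal E_\pi(g)+s.$$

**Proof.** Let $\pi$ have density $e^{-V}$, and put $\bar V=\mathsf E_\pi V$. By Lemma 2.3, the set $\Omega=\{|V-\bar V|\le D\}$ has measure at least $1-s$ for $D=C\sqrt n\ln(2/s)$. Let $N=\lceil D^2\rceil$. The function
$$e^{-\bar V}\Big(\big(1-(V-\bar V)/N\big)^+\Big)^N$$
is at most $e^{-V}$ everywhere. It is at least $e^{-V-1}$ on $\Omega$, because $\ln(1-t)\ge-t-t^2$ for $|t|\le1/2$. Its normalization $\tilde\pi$ therefore satisfies $\tilde\pi\le6\pi$ everywhere and $\pi\le e\tilde\pi$ on $\Omega$.

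The covariances of $\pi$ and $\tilde\pi$ agree up to constant factors. Indeed, suppose a linear function has variance $\sigma^2$ under $\pi$. Under $\tilde\pi$ its variance is at most $6\sigma^2$. By Lemma 2.1 its density under $\tilde\pi$ is at most $6/\sigma$, so its variance is also at least $c\sigma^2$.

For any $b>0$, the distribution $\tilde\pi$ is the $x$-marginal of the uniform distribution on the bounded convex set
$$K=\{(x,w)\in\mathbb{R}^n\times\mathbb{R}^N:\ |w|\le b\,(N+\bar V-V(x))\}.$$
The covariance of $K$ is block diagonal, and its $w$-block is scalar. We can thus choose $b$ so that the condition number is $O(\kappa)$.

Regard $g$ as a function on $K$. A function of $x$ that is constant in direction $\theta$ is constant in every direction $(\theta,\theta')$. So (11) gives $\mathcal E_K(g)\le6\mathcal E_\pi(g)$. By Theorem 2.2,
$$\mathsf{Var}_\pi(g)\le e\,\mathsf{Var}_{\tilde\pi}(g)+s\le C\kappa(n+N)^2\ln(n+N)\,\mathcal E_\pi(g)+s.\qquad\square$$

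**Proof of Theorem 1.2.** We use $J=\lceil2\sqrt n\ln(8n/\varepsilon)\rceil$ phases, so that $a_J\ge8n/\varepsilon$. Put $s=(24J)^{-2}$, and take $t=\lceil M\ln(1/s)\rceil$ steps in each phase. The total $Jt$ is within the stated bound.

Let $P$ be the operator of phase $i$, with stationary distribution $\pi=\pi_{a_i}$. Since $0\preceq P\preceq I$, we have $\mathsf{Var}_\pi(Pg)\le\mathsf{Var}_\pi(g)-\mathcal E_\pi(g)$. Applying Lemma 6.1 repeatedly gives, for every measurable set $S$,
$$\mathsf{Var}_\pi(P^t\mathbf 1_S)\le s+e^{-t/M}\le2s.$$
By Lemma 2.4 and Cauchy–Schwarz, the phase carries $\pi_{a_{i-1}}$ to within total variation distance $2\sqrt{2s}\le3\sqrt s$ of $\pi_{a_i}$. These errors add, so the distribution of the final point is within $1/8$ of $\pi_{a_J}$.

Translate and normalize so that $V(0)=\min V=0$. By convexity,
$$a^n\int e^{-aV(x)}\,dx=\int e^{-aV(x/a)}\,dx$$
is nondecreasing in $a$. Taking the logarithmic derivative gives the familiar bound $\mathsf E_{\pi_a}V\le n/a$ (compare [8]). Hence $\pi_{a_J}(V>\varepsilon)\le1/8$. With probability at least $3/4$, the final point satisfies $f(x)\ge e^{-\varepsilon}\max f\ge(1-\varepsilon)\max f$. □
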